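# On the Price of Two-Moment Ambiguity in Data-Driven Linear-Quadratic Output-Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-based linear-quadratic controller has the same average cost under all zero-mean disturbance laws with a given covariance. We determine how much of this guarantee survives when the model must be learned. We consider any compact family of stabilizable plants in innovation form with stable predictors, including ARX plants. The plant starts at rest, the weights and the covariance are positive definite, and the worst plant and law are chosen anew for each horizon. We prove that the minimax excess average cost converges to the value $\rho$ of a finite-stage game in which the plant is hit by a single impulse. Neither offline records of arbitrary length nor disturbance measurements lower this value. An adaptive controller that uses neither comes arbitrarily close to it, even for martingale-difference disturbances with bounded conditional covariance. On small balls around an ARX plant with nonzero transfer function, $\rho=0$ holds if and only if the extended state is controllable from the input alone. The price disappears on uniformly square-integrable classes of disturbances.

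## I. Introduction

Willems' fundamental lemma [1] lets a sufficiently rich input-output record stand in for the model of a controllable Linear Time-Invariant (LTI) system; see [2] for the control methods built on it. Output-feedback designs usually take the last $T_{\rm ini}$ inputs and outputs as their state. With $n_y$ outputs and system order $n_x$, this extended state is controllable only if $T_{\rm ini}n_y=n_x$, a condition that multi-output plants often violate, cf. [3].

Pan, Ou, and Faulwasser [4] combine a stochastic version of the lemma [5] with predictive control of autoregressive plants with exogenous input (ARX). Their scheme has two attractive features. First, it needs only the mean and the covariance of the disturbance. With Linear-Quadratic (LQ) terminal ingredients, it attains the model-based average cost under every law with these moments. Second, the extended state is always controllable from input and disturbance together [4, Lem. 1], so a disturbed record can have full rank even if $T_{\rm ini}n_y>n_x$. The guarantee presupposes such a record, and for estimated disturbances it contains a model error term. This leaves a basic question open. *Do data and two moments suffice to guarantee the model-based performance, and if not, what is the best possible guarantee?*

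Distributionally robust control under moment or divergence ambiguity is treated for known dynamics in [6]–[8]. For unknown dynamics, regret bounds and fundamental limits are available under Gaussian noise [9]–[11] and under bounded noise [12]. Recent data-driven predictive control allows sub-Gaussian disturbances [13], and the heavy-tailed results [14], [15] assume more than two moments. Minimax adaptive control [16] concerns the gain from deterministic disturbances. To our knowledge, the minimax cost over both an unknown plant and all laws with two given moments has not been determined.

This paper determines it for compact families of stabilizable plants in innovation form with stable predictors, started at rest, with positive definite weights and covariance. The contributions are as follows.

i) We prove that the worst-case excess average cost of every controller is asymptotically at least a constant $\rho$, regardless of the length of the offline record and even if disturbances are measured. The constant is the value of a finite-stage prediction game.

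ii) We show that $\rho$ is exact. For each $\delta>0$, one controller attains $\rho+\delta$ without offline data, disturbance measurements, or a known stabilizing gain. It also handles martingale-difference disturbances with bounded conditional covariance. On time average, it meets any chance constraints for which the model-based LQ loop satisfies the Cantelli bound strictly.

iii) We show that, locally around an ARX plant with nonzero transfer function, $\rho=0$ if and only if $T_{\rm ini}n_y=n_x$. Thus the controllability condition that disturbances appear to remove returns once the guarantee must be uniform over the ambiguity set.

iv) We compute $\rho$ in closed form for observable single-output plants whose only unknown is a Kalman gain in a ball.

Several ingredients are borrowed. That rare events obstruct uniform inference goes back to Bahadur and Savage [17]. Our estimation bound follows Lai and Wei [18], and our recovery mode adapts the switching control of Fu and Barmish [19]. LQ regret is also recast as sequential minimax estimation in [8], where the plant is known and the regret is logarithmic.

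*Notation.* We write $\|x\|_Q^2=x^\top Qx$, and $\|\cdot\|_F$ is the Frobenius norm. The set of laws with mean zero and covariance $\Sigma$ is $\mathcal D(0,\Sigma)$. Primes and hats mark the matrices of plants $\theta'$ and $\hat\theta$. The letter $c$ denotes constants that depend only on the plant family, the weights, and the covariance; its value may change between occurrences.

## II. Preliminaries

Consider plants $\theta=(A,B,C,D,E)$ in innovation form,

$$X_{k+1}=AX_k+BU_k+EW_k,\qquad Y_k=CX_k+DU_k+W_k,\qquad X_0=0, \tag{1}$$

with state, input, and output dimensions $n$, $n_u$, and $n_y$. The input $U_k$ is chosen before $Y_k$ is seen. The stage cost is $\ell_k=\|Y_k\|_Q^2+\|U_k\|_R^2$.

**Assumption 1 (Plants and weights).** The plant lies in a known compact set $\Theta$. For every $\theta\in\Theta$, the pair $(A,B)$ is stabilizable and $A-EC$ is Schur stable. The weights $Q,R$ and the covariance $\Sigma_W$ are positive definite. $\square$

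Replacing $Y$ by $(n_y\Sigma_W)^{-1/2}Y$, with the matching change of $Q$, preserves all costs. Hence we take $\Sigma_W=I/n_y$ throughout.

The ARX plant $Y_k=\Phi Z_k+DU_k+W_k$ of [4], where $Z_k$ stacks the last $T_{\rm ini}$ inputs and outputs, is the special case $X_k=Z_k$ with

$$A=A_0+E\Phi,\qquad B=B_0+ED,\qquad C=\Phi. \tag{2}$$

Here $A_0$ is a nilpotent shift, and $B_0$ and $E$ insert the newest input and output. Thus $E^\top A_0=0$, $E^\top B_0=0$, and $E^\top E=I$.

Let $\mathcal F_k$ be generated by all disturbances before time $k$ and all random draws of the controller up to time $k$. We use two disturbance classes. The class $\mathcal W_{\rm iid}$ consists of the i.i.d. sequences with law in $\mathcal D(0,\Sigma_W)$, independent of the controller's draws. The larger class $\mathcal W$ consists of all sequences with

$$\mathbb E[W_k|\mathcal F_k]=0,\qquad \mathbb E[W_kW_k^\top|\mathcal F_k]\preceq\Sigma_W .$$

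In particular, $\mathbb E[\|W_k\|^2|\mathcal F_k]\le1$.

By standard LQ theory there are $P\succeq0$, $\Lambda\succeq R$, and $K$, continuous in $\theta$, such that $A_K=A+BK$ is Schur stable and

$$\|Cx+Du\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_\Lambda^2 . \tag{3}$$

The right-hand side is the least undisturbed infinite-horizon cost from $x$ with first input $u$. Put $e_k=U_k-KX_k$. For square-integrable signals, (3) gives

$$\sum_{k<N}\mathbb E\ell_k+\mathbb E\|X_N\|_P^2=\sum_{k<N}\mathbb E\|e_k\|_\Lambda^2+\sum_{k<N}\mathbb E\|W_k\|^2_{Q+E^\top PE}. \tag{4}$$

A controller that knows $\theta$ can reconstruct $X_k$ and apply $KX_k$. Under every law in $\mathcal D(0,\Sigma_W)$ it attains the average cost

$$\alpha(\theta)=\operatorname{tr}\big(\Sigma_W(Q+E^\top PE)\big),$$

which is the bound of [4, Thm. 1] for the LQ gain. We write $V_k=(U_k,Y_k)$, and $V_k^\star$ for the signals of this model-based loop under the same disturbances. We study the *excess cost*

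$$\mathcal E_N=\frac1N\sum_{k<N}\mathbb E\ell_k-\alpha(\theta).$$

**Definition 1 (Data-driven controller).** A controller chooses each input as a Borel function of its past observations and of independent random draws. It may depend on $\Theta,Q,R,\Sigma_W$, and $N$. A controller with *record length* $T$ may first run experiments of total length $T$ at no cost. Each experiment starts from rest and is driven by fresh disturbances of the same law. $\square$

The transfer function from $U$ to $Y$ is determined by

$$g(\theta)=(D,CB,CAB,\dots,CA^{2n-1}B).$$

**Lemma 1 (What the optimal input depends on).** Let $g(\theta)=g(\theta')$. Then $\Lambda=\Lambda'$. If also $CA^jx=C'A'^jx'$ for $0\le j<2n$, then $Kx=K'x'$. In particular, $KA^jB=K'A'^jB'$ for all $j\ge0$. $\square$

*Proof.* By the Cayley–Hamilton theorem, the Markov parameters and the two free responses agree at all times. Every input sequence therefore has the same undisturbed cost from $x$ and from $x'$. Hence the right-hand sides of (3) agree as functions of $u$. The choice $x=x'=0$ gives $\Lambda=\Lambda'$, and $x=A^jBv$, $x'=A'^jB'v$ gives the last claim. ∎

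A continuous function on a compact set that is constant on the fibres of a continuous map is a continuous function of that map. Dependences such as those in Lemma 1 are therefore Borel measurable.

Every model $\theta'\in\Theta$ defines a predictor

$$X^{\theta'}_{k+1}=A'X_k^{\theta'}+B'U_k+E'(Y_k-Y_k^{\theta'}),\qquad Y_k^{\theta'}=C'X_k^{\theta'}+D'U_k,\qquad X_0^{\theta'}=0 .$$

Fix $\gamma\in(0,1)$ with $\|(A-EC)^i\|\le c\gamma^{3i}$ on $\Theta$, and measure the size of the recent past by

$$m_{k+1}^2=\gamma^2m_k^2+\|V_k\|^2,\qquad m_0=0. \tag{5}$$

Then $X_k^\theta=X_k$, and $\|X_k^{\theta'}\|\le c\,m_k$ for all $\theta'\in\Theta$.

## III. The Impulse Game

Suppose that the plant is at rest and is hit by one disturbance $w$. Its free response and the associated optimal corrections are

$$d_0=w,\qquad d_j=CA^{j-1}Ew,\qquad t_j=KA^{j-1}Ew,\qquad j\ge1 .$$

A controller that knows $g(\theta)$ can subtract the effect of its own inputs from the output. By Lemma 1, it can also compute their contribution to $KX_k$. Its remaining task, $j$ steps after the impulse, is to predict $t_j$ from

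$$o_j=(g(\theta),d_0,\dots,d_{j-1}).$$

**Definition 2 (Price of ambiguity).** Let $\mathcal P$ be the set of Borel probability laws $\mu$ of $(\theta,w)$ on $\Theta\times\{\|w\|=1\}$ with $\mathbb E_\mu[ww^\top|\theta]=\Sigma_W$. Define

$$\rho=\max_{\mu\in\mathcal P}\ \sum_{j=1}^{2n}\mathbb E_\mu\big\|t_j-\mathbb E_\mu[t_j|o_j]\big\|_\Lambda^2 . \tag{6}$$

$\square$

Appendix A shows that the maximum is attained. Terms with $j>2n$ would vanish, because $d_1,\dots,d_{2n}$ determine the whole free response, and Lemma 1 then makes $t_j$ a function of $o_j$. Giving equal weight to two plants, independently of $w$, and keeping the term $j=1$ yields

$$\rho\ge\tfrac14\big\|\Lambda^{1/2}(KE-K'E')\Sigma_W^{1/2}\big\|_F^2\qquad\text{whenever } g(\theta)=g(\theta'). \tag{7}$$

The controller needs one prediction rule that works for all priors, tolerates perturbations, and brings the plant back close to rest. A *response of length $L$* is a tuple $f=(f_1,\dots,f_L)$ of bounded continuous $\mathbb R^{n_u}$-valued functions, where $f_j$ is defined on the Euclidean space containing $o_j$. For $\|w\|=1$, it generates the trajectory

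$$e_j=f_j(o_j)-t_j,\quad x_1=Ew,\quad x_{j+1}=A_Kx_j+Be_j,\quad u_j=Kx_j+e_j,\quad y_j=Cx_j+Du_j .$$

Run (5) along this trajectory from $m_1=1$. For a weight $\Omega\ge0$, set

$$h(\theta,w)=\sum_{j=1}^L\|e_j\|_\Lambda^2+\Omega\,m_{L+1}^2 . \tag{8}$$

Extend $h$ to all $w$ by positive homogeneity of degree two.

**Lemma 2 (Near-optimal response).** For all $\Omega\ge0$ and $\delta>0$, there is a response with $\mathbb E\,h(\theta,W)\le\rho+\delta$ for every $\theta\in\Theta$ and every random vector $W$ with $\mathbb E[WW^\top]\preceq\Sigma_W$. $\square$

The proof is in Appendix A.

## IV. Data-Driven Output Feedback under Two-Moment Ambiguity

### A. Proposed Algorithm

The controller has three modes. It regulates by certainty equivalence, answers isolated large disturbances with the response of Lemma 2, and uses a switching routine in all other cases of large signals.

At every time it computes a measurable choice of the weighted least-squares estimate

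$$\hat\theta_k\in\arg\min_{\theta'\in\Theta}\sum_{i<k}\frac{\|Y_i-Y_i^{\theta'}\|^2}{q_i^2},\qquad q_i^2=1+\|U_i\|^2+m_i^2 . \tag{9}$$

For the switching routine, note that the feedback $U_k=K'X_k^{\theta'}$ stabilizes $\theta'$, and hence all nearby plants. By compactness there are models $\theta_1,\dots,\theta_J$ with gains $K_1,\dots,K_J$, and constants $c_0\ge1$ and $\beta<1$, with the following property. Without disturbances, each of these feedbacks gives $m_{k+1}\le c_0m_k$ on every plant. Moreover, for each plant one of them gives $m_{k+j}\le c_0\beta^jm_k$. Choose positive integers $M_i$ successively such that

$$c_0\beta^{M_i}c_0^{M_1+\dots+M_{i-1}}\le\tfrac14,\qquad i=1,\dots,J, \tag{10}$$

and let $M=\sum_iM_i$.

**Algorithm 1.** *Parameters:* a response $f$ of length $L$, $a,\kappa\in(0,1]$, and $\tau,\Gamma\ge2$.

At every step apply $U_k=\bar U_k+as_k$, where $s_k$ is drawn afresh, uniformly from the signed coordinate vectors of $\mathbb R^{n_u}$. Start in regulation.

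1. **Regulation.** Use $\bar U_k=\hat KX_k^{\hat\theta}$ with $\hat\theta=\hat\theta_k$. If $m_k\le\kappa\tau$ and $\|Y_k\|>\tau$, go to Step 2 (a *trigger*). Otherwise, if $m_{k+1}>\Gamma\tau$, go to Step 3 (an *overflow*). Otherwise repeat Step 1.

2. **Response.** Freeze $\hat\theta=\hat\theta_k$, and put $\lambda=\|Y_k\|$, $\hat d_0=Y_k$, $\tilde x_1=0$. For $j=1,\dots,L$, use
$$\bar U_{k+j}=\hat K\tilde x_j+\lambda f_j\big(g(\hat\theta),\hat d_0/\lambda,\dots,\hat d_{j-1}/\lambda\big),$$
$$\hat d_j=Y_{k+j}-\hat C\tilde x_j-\hat D\bar U_{k+j},\qquad \tilde x_{j+1}=\hat A\tilde x_j+\hat B\bar U_{k+j}.$$
Go to Step 4.

3. **Recovery round.** For $i=1,\dots,J$, use $\bar U_k=K_iX_k^{\theta_i}$ for $M_i$ steps. Stop early once $m$ is at most half of its value at the start of the round. Go to Step 4.

4. If the current value of $m$ exceeds $\tau$, go to Step 3. Otherwise go to Step 1.

### B. Analysis of Closed-Loop Properties

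**Theorem 1 (Exact minimax performance).** Let Assumption 1 hold.

i) Consider any $T\ge0$, $N\ge1$, and $p\in(0,1]$, and any controller with record length $T$, even one that measures all past disturbances. There are $\theta\in\Theta$ and $W\in\mathcal W_{\rm iid}$, with a symmetric bounded law and $\mathbb P[W_k\ne0]=p$, such that
$$\mathcal E_N\ge(1-p)^{T+N}\rho-c/\sqrt N . \tag{11}$$

ii) For every $\delta>0$, the parameters of Algorithm 1 can be chosen such that
$$\limsup_{N\to\infty}\ \sup_{\theta\in\Theta,\,W\in\mathcal W}\mathcal E_N\le\rho+\delta, \tag{12}$$
$$\limsup_{N\to\infty}\ \sup_{\theta\in\Theta,\,W\in\mathcal W}\frac1N\sum_{k<N}\mathbb E\|V_k-V_k^\star\|\le\delta. \tag{13}$$

iii) Let $\mathcal W_0\subseteq\mathcal W$ be a class on which $\mathbb E[\|W_k\|^2\mathbf 1\{\|W_k\|>t\}]\le\varphi(t)$ for all $k$ and $t$, where $\varphi$ is a given function with $\varphi(t)\to0$ as $t\to\infty$. Then the parameters in ii) can be chosen such that, in addition, (12) holds on $\mathcal W_0$ with $\delta$ in place of $\rho+\delta$. $\square$

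The proof is in Appendices B–E. Letting $p\to0$ and $\delta\to0$ gives

$$\boxed{\ \lim_{N\to\infty}\ \inf_{\text{controllers}}\ \sup_{\theta,\,W}\ \mathcal E_N=\rho\ }$$

The limit is the same for $\mathcal W_{\rm iid}$ and $\mathcal W$, for measured and unmeasured disturbances, and for every sequence of record lengths $T_N\ge0$.

**Remark 1 (Meaning of the lower bound).** The laws in i) are intermittent: they have an atom at zero and kurtosis $\mathbb E\|W_k\|^4=1/p$. By (11), for large $N$ nearly the full price is paid whenever $T+N$ is small compared with the admissible kurtosis. The law depends on $T+N$. This is necessary, since iii) covers each fixed law and each class with a bounded moment of order above two. There is no conflict with [4, Thm. 1], which presupposes an exciting disturbance record. Two moments do not ensure that such a record is ever collected within a prescribed time. $\square$

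By (13), the model-based loop can be reproduced in the mean even when its cost cannot. This suffices for chance constraints on time average.

**Corollary 1 (Chance constraints).** Let $\varepsilon\in(0,1)$, and let $\Sigma^\star_\theta$ be the stationary covariance of $V_k^\star$ under $\mathcal W_{\rm iid}$. Suppose that finitely many vectors $b_i$ satisfy $\sqrt{(1-\varepsilon)/\varepsilon}\,\|b_i\|_{\Sigma_\theta^\star}<1$ on $\Theta$. For sufficiently small $\delta$ and all sufficiently large $N$, the controller in ii) satisfies

$$\frac1N\sum_{k<N}\mathbb P[b_i^\top V_k>1]\le\varepsilon\qquad\text{for all } i,\ \theta\in\Theta,\ W\in\mathcal W .$$

$\square$

*Proof.* Under $\mathcal W$, the vector $V_k^\star$ has mean zero and covariance at most $\Sigma_\theta^\star$. Compactness and Cantelli's inequality give $\zeta>0$ and $\varepsilon'<\varepsilon$ with $\mathbb P[b_i^\top V_k^\star>1-\zeta]\le\varepsilon'$. Hence $\mathbb P[b_i^\top V_k>1]\le\varepsilon'+\|b_i\|\,\mathbb E\|V_k-V_k^\star\|/\zeta$. Apply (13). ∎

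### C. The Role of Controllability

**Theorem 2 (ARX plants).** Let Assumption 1 hold for a family $\Theta$ of ARX plants (2), regarded as a set of pairs $(\Phi,D)$.

i) If $(A,B)$ is controllable for every $\theta\in\Theta$, then $\rho=0$.

ii) If some interior point of $\Theta$ has a nonzero transfer function and an uncontrollable pair $(A,B)$, then $\rho>0$. $\square$

The proof is in Appendix F. The reachable extended states are the undisturbed input-output windows of length $T_{\rm ini}$. They form a space of dimension $T_{\rm ini}n_u+n_x$, where $n_x$ is the McMillan degree of the transfer function [2]. Hence, on sufficiently small balls around a stabilizable ARX plant with nonzero transfer function,

$$\rho=0\iff T_{\rm ini}\,n_y=n_x .$$

The aircraft model of [4], with $T_{\rm ini}n_y=6$ and $n_x=4$, falls in the case $\rho>0$.

### D. Unknown Kalman Gain

In the general form (1), a positive price is the rule. Changing $E$ affects neither $g$ nor $K$. By (7), $\rho>0$ whenever $\Theta$ has an interior point with $K\neq0$. In the following case the game can be solved explicitly.

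**Proposition 1 (Closed form).** Let $n_y=1$, let $(A,B,C,D)$ be fixed with $(A,C)$ observable, and let $E$ range over the ball $\|E-E_0\|\le r$. Under Assumption 1,

$$\rho=r^2\max_{1\le j\le n}\ \max_{x\in\mathcal N_j,\ \|x\|=1}\ \sum_{i=1}^j\|KA^{i-1}x\|_\Lambda^2,$$

where $\mathcal N_j=\{x: CA^{i-1}x=0\text{ for }1\le i<j\}$. $\square$

*Proof.* For a unit vector $x\in\mathcal N_j$, the gains $E_0\pm rx$ give the same $o_1,\dots,o_j$. Weighting them equally proves "$\ge$".

For "$\le$", put $x=(E-E_0)w$ and subtract the known contribution of $E_0w$. Write the map $x\mapsto(\Lambda^{1/2}KA^{i-1}x)_{i\le2n}$ as a block matrix whose $j$th column acts on $\mathcal N_j\ominus\mathcal N_{j+1}$. Here $\mathcal N_{n+1}=\{0\}$. At step $i$, the observations determine the components of $x$ in the columns $j<i$. Linear prediction can therefore change the blocks strictly below the diagonal arbitrarily. By Arveson's distance formula [21], the least resulting operator norm is the maximum over $j$ of the norms of the corners formed by rows $\le j$ and columns $\ge j$. Since $\|x\|\le r$, this predictor bounds (6) by the stated value for every prior. ∎

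## V. Worked Example

Let $Q=R=\Sigma_W=1$ and consider

$$Y_k=\vartheta Y_{k-1}+U_k-\vartheta U_{k-1}+W_k,\qquad \vartheta\in[\bar\vartheta-r,\bar\vartheta+r]\subset(-1,1).$$

Every plant in this family has transfer function $1$, and $Y-U$ is an autoregression with pole $\vartheta$. Minimizing the stage cost gives

$$\alpha=1+\frac{\vartheta^2}{2(1-\vartheta^2)},\qquad \Lambda=2,\qquad d_j=\vartheta^jw,\qquad t_j=-d_j/2 .$$

Since $d_1$ reveals $\vartheta$, only the first term of (6) remains. It is largest for equal weights on the two endpoints, so $\rho=r^2/2$. For $\vartheta\in[-0.9,0.9]$ the price is $0.405$, while $\alpha$ lies between $1$ and $3.14$.

An optimal prediction rule is $-\bar\vartheta d_0/2$ at the first step and $-d_{j-1}d_1/(2d_0)$ afterwards. It is nonlinear, and a fixed LTI controller cannot match it in general. Such a controller makes $-2U_k$ a linear prediction of $Y_k-U_k$. Its long-run excess cost is half the amount by which the mean-square prediction error exceeds $1$. The average of the two endpoint spectra is

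$$\frac{|1-\bar\vartheta z|^2+r^2}{|1-(\bar\vartheta-r)z|^2\,|1-(\bar\vartheta+r)z|^2},\qquad |z|=1 .$$

By spectral factorization, its innovation variance is the larger root $s$ of $(s-1)(1-\bar\vartheta^2/s)=r^2$. Every stabilizing LTI controller thus loses at least $(s-1)/2$ at one endpoint. For $\bar\vartheta=0.9$ and $r=0.05$ we get $s=1.0125$, and this loss equals $5\rho$.

## VI. Conclusions

Under Assumption 1, the best asymptotic guarantee that data and two moments can provide is the model-based cost plus $\rho$. The inputs reveal the transfer function under every law. Dynamics that only the disturbance excites can stay hidden until the moment they matter, and (6) is the exact cost of learning them at that moment.

Algorithm 1 establishes attainability. We claim no rate in (12) and no computational tractability, since the response comes from a minimax theorem and (9) may be nonconvex. Two extensions remain open. One is to chance constraints that are active in steady state. The other is to non-Gaussian measurement noise, whose innovations are uncorrelated but need not be martingale differences.

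## Appendix

### A. Proof of Lemma 2

A law $\mu$ belongs to $\mathcal P$ if and only if $\mathbb E_\mu[\phi(\theta)(ww^\top-\Sigma_W)]=0$ for all continuous $\phi$. Thus $\mathcal P$ is convex and weakly compact. It is nonempty, since $w$ may be uniform on the sphere.

As $\Lambda$ is a function of $g$, the conditional mean minimizes $\mathbb E_\mu\|f_j(o_j)-t_j\|^2_\Lambda$. Bounded continuous functions of $o_j$ approximate it in $L^2(\mu)$. The sum in (6) is therefore an infimum of continuous functions of $\mu$. It is upper semicontinuous and attains its maximum.

Fix $\mu$ and use the conditional means in (8). Then $e_j=0$ for $j>2n$, and $\sum_j\mathbb E_\mu\|e_j\|_\Lambda^2\le\rho$. The matrices $A_K$ are uniformly exponentially stable on $\Theta$, so $\mathbb E_\mu m_{L+1}^2\to0$ as $L\to\infty$, uniformly in $\mu$. Choose $L$ with $\Omega\,\mathbb E_\mu m_{L+1}^2\le\delta/2$ for all $\mu$. Approximation in $L^2(\mu)$ gives $\inf_f\mathbb E_\mu h\le\rho+\delta/2$.

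By Fan's minimax theorem [20], infimum and maximum commute for a function that is convex in the minimized argument, and affine and continuous in a maximized argument from a compact convex set. The function $\mathbb E_\mu h$ is of this kind. Hence one response $f$ satisfies $\mathbb E_\mu h\le\rho+\delta$ for all $\mu\in\mathcal P$.

Now let $\mathbb E[WW^\top]\preceq\Sigma_W$. Weight the law of $W$ by $\|W\|^2$ and project it radially to the unit sphere. Add point masses given by a spectral decomposition of $\Sigma_W-\mathbb E[WW^\top]$. The resulting measure $\nu$ has second moment $\Sigma_W$ and mass $\operatorname{tr}\Sigma_W=1$. Its product with the point mass at $\theta$ lies in $\mathcal P$. Since $h\ge0$, we obtain $\mathbb E\,h(\theta,W)\le\int h\,d\nu\le\rho+\delta$. ∎

### B. Proof of Theorem 1 i)

Let $\mu$ attain (6), and draw $\theta$ from its marginal. Given $\theta$, draw the $T+N$ disturbances independently as follows. With probability $1-p$, a disturbance is zero. With probability $p$, it equals $\varsigma p^{-1/2}w$, where $w\sim\mu(\cdot|\theta)$ and $\varsigma$ is an independent fair sign. For almost every $\theta$, this law is symmetric, bounded, and in $\mathcal D(0,\Sigma_W)$. Expectations in this proof include the draw of $\theta$.

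Let $\mathsf H_i$ be the event that $W_i$ is the only nonzero disturbance among all $T+N$. These events are disjoint and have probability $p(1-p)^{T+N-1}$. Given $\mathsf H_i$, the pair $(\theta,w)$ has law $\mu$ and is independent of $\varsigma$ and of the controller's draws.

On $\mathsf H_i$, the experiments are undisturbed. Every output is a function of $g(\theta)$ and the inputs, plus $\varsigma p^{-1/2}d_j$ at time $i+j$. By induction, all inputs up to time $k=i+j$ are functions of $o_j$, $\varsigma$, and the draws. This remains true if past disturbances are measured. Moreover,

$$e_k=\Big(U_k-\sum_{l<k}KA^{k-1-l}BU_l\Big)-\varsigma p^{-1/2}t_j .$$

By Lemma 1, the bracket is a function of the same variables. Hence $\mathbb E[\|e_{i+j}\|_\Lambda^2|\mathsf H_i]$ is at least $1/p$ times the $j$th term of (6). Summing over $i<N'-2n$ and $1\le j\le2n$ gives

$$\sum_{k<N'}\mathbb E\|e_k\|_\Lambda^2\ge(N'-2n)\rho',\qquad \rho'=(1-p)^{T+N}\rho,\quad N'\le N .$$

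Put $\mathcal J=\sum_{k<N}\mathbb E\ell_k$. We may assume that $\mathcal J$ is finite, as otherwise the claim is immediate. Since $\|X_k\|\le cm_k$ and $Q,R\succ0$, we have $\sum_{k\le N}\mathbb E\|X_k\|_P^2\le c\mathcal J$. Thus some $N'\in(N-\sqrt N,N]$ satisfies $\mathbb E\|X_{N'}\|_P^2\le c\mathcal J/\sqrt N$. Identity (4) at $N'$ yields

$$(1+c/\sqrt N)\,\mathcal J\ge(N-\sqrt N-2n)\big(\mathbb E\alpha(\theta)+\rho'\big).$$

So (11) holds on average over $\theta$, and hence for some $\theta$. ∎

### C. Estimation

Let $\mathcal G_k$ be defined like $\mathcal F_k$ but without the draw $s_k$. The estimate $\hat\theta_k$, the mode at time $k$, and $\bar U_k$ are $\mathcal G_k$-measurable. Since $f$ is bounded, the inputs grow at most linearly in the past signals. All signals are therefore square integrable. Let $\hat K_k$ be the gain of $\hat\theta_k$, and define

$$\mathcal D_N=\sum_{k<N}\mathbb E\Big[\|g(\hat\theta_k)-g(\theta)\|+\|\hat K_kX_k^{\hat\theta_k}-KX_k\|\,\mathbf 1\{m_k\le\Gamma\tau\}\Big].$$

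**Lemma 3 (Learning what is visible).** Fix the parameters of Algorithm 1. If $N^{-1}\sum_{k<N}\mathbb Eq_k^2$ is bounded uniformly in $N$, $\theta\in\Theta$, and $W\in\mathcal W$, then $\mathcal D_N/N\to0$ uniformly in $\theta$ and $W$. $\square$

*Proof.* **Step 1: prediction errors.** Put $\psi_k=q_k^{-1}\big(U_k,(\gamma^{2i}V_{k-1-i})_{i\ge0}\big)$, with $V_k=0$ for $k<0$. Up to time $N+2n$ only finitely many blocks are nonzero, so all matrices below are finite. We have $\|\psi_k\|\le1$, and block $i$ has norm at most $\gamma^i$. Also $Y_k^{\theta'}/q_k=\mathsf M(\theta')\psi_k$, where $\|\mathsf M(\theta')\|_F\le c$ by the choice of $\gamma$. Define

$$\Delta_k=\mathsf M(\hat\theta_k)-\mathsf M(\theta),\qquad \Xi_k=I+\sum_{i<k}\psi_i\psi_i^\top,\qquad S_k=\sum_{i<k}q_i^{-1}W_i\psi_i^\top .$$

For $N\ge2$, the determinant lemma and Hadamard's inequality give

$$\sum_{k\le N+2n}\psi_k^\top\Xi_{k+1}^{-1}\psi_k\le\log\det\Xi_{N+2n+1}\le c\sum_{i\ge0}\log(1+cN\gamma^{2i})\le c\log^2N . \tag{14}$$

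Optimality in (9) implies $\sum_{i<k}\|\Delta_k\psi_i\|^2\le2\operatorname{tr}(\Delta_kS_k^\top)$. Consequently,

$$\|\Delta_k\Xi_k^{1/2}\|_F^2\le2\|\Delta_k\|_F^2+4\|S_k\Xi_k^{-1/2}\|_F^2 .$$

Since $\Xi_{k+1}\succeq\Xi_k$ is $\mathcal F_k$-measurable,

$$\mathbb E\|S_{k+1}\Xi_{k+1}^{-1/2}\|_F^2\le\mathbb E\|S_k\Xi_k^{-1/2}\|_F^2+\mathbb E\,\psi_k^\top\Xi_{k+1}^{-1}\psi_k .$$

Thus $\mathbb E\|\Delta_k\Xi_k^{1/2}\|_F^2\le c\log^2N$ for $k\le N$. For $0\le j\le2n$ we have $\Xi_{k+j+1}\preceq(2n+2)\Xi_k$. The Cauchy–Schwarz inequality and (14) then give

$$\sum_{k<N}\mathbb E\|\Delta_k\psi_{k+j}\|\le c\sqrt N\log^2N .$$

Put $\epsilon_{k,j}=Y_{k+j}^{\hat\theta_k}-Y_{k+j}^\theta=q_{k+j}\Delta_k\psi_{k+j}$. Use $\|\Delta_k\psi_{k+j}\|\le c$, the hypothesis on $q_k$, and Cauchy–Schwarz once more. This shows, uniformly in $\theta$ and $W$, that

$$\frac1N\sum_{k<N}\mathbb E\|\epsilon_{k,j}\|\to0,\qquad 0\le j\le2n. \tag{15}$$

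**Step 2: the effect of the dither.** For fixed $\theta'$, the pair $\chi_k=(X_k,X_k^{\theta'})$ obeys a linear system

$$\chi_{k+1}=\mathsf A\chi_k+\mathsf BU_k+\mathsf EW_k,\qquad Y_k^{\theta'}-Y_k^\theta=\mathsf C\chi_k+H_0U_k,$$

whose matrices are continuous in $(\theta,\theta')$. Let $H_j=\mathsf C\mathsf A^{j-1}\mathsf B$ for $j\ge1$. Evaluating at $\theta'=\hat\theta_k$ gives

$$\mathbb E[\epsilon_{k,j}|\mathcal F_k]=\mathsf C\mathsf A^j\chi_k+H_jU_k+\sum_{i<j}H_i\,\mathbb E[U_{k+j-i}|\mathcal F_k].$$

Set $b_j=\mathbb E[\|\epsilon_{k,j}\|\,|\,\mathcal G_k]$ and $\mathsf u=\sum_{j\le2n}\mathbb E[\|U_{k+j}\|\,|\,\mathcal G_k]$. Symmetry of the dither gives $\mathbb E\|v+aHs_k\|\ge a\|H\|/n_u$ for any fixed $v$ and $H$. Therefore

$$\frac a{n_u}\|H_j\|\le b_j+\mathsf u\sum_{i<j}\|H_i\|,\qquad \|\mathsf C\mathsf A^j\chi_k\|\le b_j+\mathsf u\sum_{i\le j}\|H_i\| .$$

Take any sequence of instances $(N,\theta,W)$ with $N\to\infty$, and draw $k$ independently and uniformly from $\{0,\dots,N-1\}$. Then $b_j\to0$ in $L^1$ by (15), and $\mathsf u$ is bounded in $L^1$. Induction on $j$ shows that

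$$\Upsilon=\sum_{j=0}^{2n}\big(\|H_j\|+\|\mathsf C\mathsf A^j\chi_k\|\big)\to0\quad\text{in probability.}$$

**Step 3: compactness.** Regard $\Upsilon$ as a continuous function of $(\theta,\theta',\chi)$, where $\chi=(x,x')$. Suppose it vanishes. By Cayley–Hamilton, the predictor of $\theta'$ then makes no error on any undisturbed trajectory starting from $\chi$ or from $0$. On such trajectories it evolves as the undisturbed plant $\theta'$. Hence $g(\theta)=g(\theta')$, the free responses of $x$ and $x'$ agree, and $Kx=K'x'$ by Lemma 1.

On the compact set $\Theta^2\times\{\|\chi\|\le c\Gamma\tau\}$, the bounded function $\|g(\theta')-g(\theta)\|+\|K'x'-Kx\|$ is therefore uniformly small when $\Upsilon$ is small. Apply this to $(\theta,\hat\theta_k,\chi_k\mathbf 1\{m_k\le\Gamma\tau\})$. Bounded convergence gives $\mathcal D_N/N\to0$ along the sequence, which was arbitrary. ∎

### D. Recovery

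Call $k$ an *entry* if a maximal string of consecutive recovery rounds starts at time $k$.

**Lemma 4 (Cost of recovery).** There are $\Omega$ and $\tau_0$, depending only on $\Theta,Q,R$, such that for $\tau\ge\tau_0$,

$$\mathbb E\sum_{k<N,\ \text{recovery}}\|e_k\|_\Lambda^2\le\Omega\ \mathbb E\sum_{k<N,\ \text{entry}}m_k^2 .$$

$\square$

*Proof.* Put $\sigma_k=\|W_k\|+a$, and consider a round that starts with value $m^-$ and ends with value $m^+$. Within the round the loop is linear. Hence $m$ exceeds its value without disturbances and dither by at most $c\sum\sigma_k$, summed over the preceding steps of the round. By (10), the unperturbed value is at most $m^-/4$ at some time within $M$ steps.

If $m^+>m^-/2$, the round has passed that time with $m>m^-/2$. This forces $m^-\le c\sum\sigma_k$, and then also $m^+\le c\sum\sigma_k$. In either case,

$$(m^+)^2\le\tfrac12(m^-)^2+c\sum_{\text{round}}\sigma_k^2 .$$

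Let $\mathsf S$ be the sum of $(m^-)^2$ over the rounds that start before $N$. Let $\mathsf Z$ be the sum of $\sigma_k^2$ over the recovery steps $k<N$. Summing along each string gives $\mathsf S\le2\sum_{\text{entries}}m_k^2+c\mathsf Z$.

Each round starts with $m^->\tau$, so there are at most $M\mathsf S/\tau^2$ recovery steps before $N$. The mode is $\mathcal G_k$-measurable, and hence $\mathbb E\mathsf Z\le4M\,\mathbb E\mathsf S/\tau^2$. For large $\tau$ we conclude that $\mathbb E\mathsf S\le4\,\mathbb E\sum_{\text{entries}}m_k^2$.

Finally, $\|e_k\|\le cm_k+a$ during recovery, and $a\le m^-$. The sum to be bounded is thus at most $c(\mathsf S+\mathsf Z)$. ∎

### E. Proof of Theorem 1 ii) and iii)

Let $\mathcal R_N=\sum_{k<N}\mathbb E\|e_k\|_\Lambda^2$. By (4), $\mathcal E_N\le\mathcal R_N/N$. From $X_{k+1}=A_KX_k+Be_k+EW_k$ and uniform stability,

$$\sum_{k<N}\mathbb E m_k^2\le\sum_{k<N}\mathbb Eq_k^2\le c(\mathcal R_N+N). \tag{16}$$

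The same recursion provides $\Gamma\ge2$, depending only on $\Theta,Q,R$, with the following property:

(P) If $m_{k_0}\le\tau$, and if $\|e_k\|\le\tau$ and $\|W_k\|\le2\tau$ for $k_0\le k\le k_1$, then $m_{k_1+1}\le\Gamma\tau$.

Take $\Omega$ from Lemma 4. Fix $\delta\in(0,\frac12]$ and take $f$ from Lemma 2. Constants $c_*$ may depend on these choices, but not on $a$, $\tau$, $N$, $\theta$, or $W$.

**Step 1: a single response.** For a trigger at time $k$, define

$$\mathcal L_k=\sum_{j=1}^L\|e_{k+j}\|_\Lambda^2+\Omega m_{k+L+1}^2,$$

$$\varpi_k=(m_k,\ U_k,\ Y_k-W_k,\ X_{k+1}-EW_k),\qquad \omega_k=(W_{k+j},\,as_{k+j})_{j=1}^L .$$

The loss $\mathcal L_k$ is a fixed function of $(\theta,\hat\theta_k,Y_k,\varpi_k,\omega_k)$. It is continuous for $Y_k\ne0$ and positively homogeneous of degree two in the last three arguments. Recall that $\lambda=\|Y_k\|$. Since $f$ is bounded, $\mathcal L_k\le c_*(\lambda^2+\|\omega_k\|^2)$ whenever $\|\varpi_k\|\le\lambda$.

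Suppose that $g(\hat\theta_k)=g(\theta)$, $\varpi_k=0$, and $\omega_k=0$. Then $\hat d_j=d_j$ for the impulse $w=W_k$, and Lemma 1 gives $\mathcal L_k=h(\theta,W_k)$. Compactness at $\lambda=1$ and homogeneity therefore yield $\eta\in(0,\frac12]$ such that

$$\mathcal L_k\le h(\theta,W_k)+\delta\lambda^2\quad\text{if }\ \|g(\hat\theta_k)-g(\theta)\|\le\eta\ \text{ and }\ \|\varpi_k\|,\|\omega_k\|\le\eta\lambda .$$

At a regulation step with $m_k\le\kappa\tau$ and $\kappa\tau\ge1$, we have $\|\varpi_k\|\le c_1\kappa\tau$ for a constant $c_1\ge1$. Set $\kappa=\eta/c_1$, and require $\tau\ge\max\{2,\tau_0,1/\kappa\}$. At every such step $\|\varpi_k\|\le\eta\tau\le\tau/2$, which has three consequences:

- (a) A trigger implies $\|W_k\|\ge\lambda/2>\tau/2$.
- (b) If $\|W_k\|>2\tau$, there is a trigger.
- (c) Without a trigger, $m_{k+1}\le2\tau$, so there is no overflow.

Combining the two bounds on $\mathcal L_k$ with (a), every trigger satisfies

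$$\mathcal L_k\le h(\theta,W_k)+4\delta\|W_k\|^2+c_*\|\omega_k\|^2+c_*\|W_k\|^2\,\|g(\hat\theta_k)-g(\theta)\| .$$

A trigger at time $k$ has probability at most $4/\tau^2$ and is $\mathcal G_{k+1}$-measurable. Also $\mathbb E[\|\omega_k\|^2|\mathcal G_{k+1}]\le2L$, and $\hat\theta_k$ is $\mathcal G_k$-measurable. Thus

$$\mathbb E\sum_{k<N,\ \text{trigger}}\mathcal L_k\le\mathcal H_N+4\delta N+c_*\big(N\tau^{-2}+\mathcal D_N\big), \tag{17}$$

where, by Lemma 2,

$$\mathcal H_N=\sum_{k<N}\mathbb E\big[h(\theta,W_k)\mathbf 1\{\|W_k\|>\tau/2\}\big]\le(\rho+\delta)N .$$

**Step 2: regulation.** In this mode $m_k\le\Gamma\tau$ and $e_k=\hat K_kX_k^{\hat\theta_k}-KX_k+as_k$. Hence

$$\mathbb E\sum_{k<N,\ \text{regulation}}\|e_k\|_\Lambda^2\le ca^2N+c\tau\mathcal D_N . \tag{18}$$

**Step 3: overflows.** Let $\Pi_N=\sum_{k<N}\mathbb P[m_k>\kappa\tau]$. By (16), $\Pi_N\le c_*\tau^{-2}(\mathcal R_N+N)$.

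Every spell of regulation starts with $m\le\tau$. If it ends in an overflow, then by (P) it contains a step with $\|e_k\|>\tau$ or with $\|W_k\|>2\tau$. In the first case, $\|\hat K_kX_k^{\hat\theta_k}-KX_k\|>\tau/2$. In the second case, $m_k>\kappa\tau$ by (b). The expected number of overflows before $N$ is therefore at most $2\mathcal D_N/\tau+\Pi_N/(4\tau^2)$.

At an overflow, $m_{k+1}^2\le c(\tau^2+\|W_k\|^2)$, and $m_k>\kappa\tau$ by (c). It follows that

$$\mathbb E\sum_{k<N,\ \text{overflow}}m_{k+1}^2\le c(\tau\mathcal D_N+\Pi_N). \tag{19}$$

**Step 4: summation.** Every entry follows either a response or an overflow. The bound of Lemma 4 is therefore covered by the terminal terms in (17) and by $\Omega$ times (19). Adding (18) gives

$$\mathcal R_N\le\mathcal H_N+(4\delta+ca^2)N+c_*\tau^{-2}(\mathcal R_N+N)+c_*\tau\mathcal D_N .$$

Choose $a\le\delta$ with $ca^2\le\delta$, and then $\tau$ with $c_*\tau^{-2}\le\delta$. Since $\mathcal R_N$ is finite,

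$$(1-\delta)\mathcal R_N\le\mathcal H_N+6\delta N+c_*\tau\mathcal D_N . \tag{20}$$

By its definition, $\mathcal D_N\le c\tau N$. So $\mathcal R_N/N$ is uniformly bounded, and (16) verifies the hypothesis of Lemma 3. Hence $\mathcal D_N=o(N)$ uniformly, and

$$\limsup_{N\to\infty}\ \sup_{\theta,W}\ \mathcal R_N/N\le\frac{\rho+7\delta}{1-\delta}. \tag{21}$$

By (a), (16), and (21), for large $N$ the expected number of response and recovery steps is at most

$$4LN\tau^{-2}+M\tau^{-2}\sum_{k<N}\mathbb Em_k^2\le c_*N\tau^{-2}.$$

Applying Cauchy–Schwarz on these steps yields $\sum_{k<N}\mathbb E\|e_k\|\le aN+\mathcal D_N+c_*N/\tau$. The difference $V-V^\star$ is the output of a uniformly stable filter driven by $e$. After enlarging $\tau$, the left-hand side of (13) is thus at most $c\delta$.

Finally, $h(\theta,w)\le c_*\|w\|^2$. On $\mathcal W_0$ we therefore have $\mathcal H_N\le c_*\varphi(\tau/2)N\le\delta N$ for large $\tau$. Then (20) gives the bound $7\delta/(1-\delta)$ in place of (21). Rescaling $\delta$ proves ii) and iii). ∎

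### F. Proof of Theorem 2

**Statement i).** ARX plants with the same $g$ have the same undisturbed trajectories from rest. Hence $(\Phi-\Phi')z+(D-D')u=0$ for all reachable $z$ and all $u$. Under controllability this forces $\theta=\theta'$. Each $t_j$ is then a function of $o_j$, and $\rho=0$.

**Statement ii).** Let $(\Phi,D)$ be the interior point and $\mathcal X$ its reachable subspace. Suppose that $\rho=0$. Put $\bar P=P+EQE^\top$. For (2), the Riccati equations give

$$\Lambda=R+B^\top\bar PB,\qquad B^\top\bar PA_K=-RK,\qquad A^\top\bar PA_K=P . \tag{22}$$

Let $\Delta$ be small and real with $\Delta\mathcal X=0$. The plant $(\Phi+\Delta,D)$ lies in $\Theta$ and has the same $g$. By (7), its gain satisfies $K_\Delta E=KE$.

Started from $z_0=Ew$, this plant obeys $z_{k+1}=Az_k+Bu_k+Ev_k$, where

$$v_k=\Delta z_k=\Delta(A+E\Delta)^kEw$$

does not depend on the inputs. The signal $v$ involves only the map induced by $A+E\Delta$ on the quotient by $\mathcal X$. By stabilizability, this map is Schur stable for small $\Delta$, so $v$ decays exponentially.

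We thus have an LQ problem for $(A,B)$ with a known exogenous signal. Its value function is $\|z\|_P^2+2\xi_k^\top z+\text{const}$, with $\xi_k=A_K^\top(\bar PEv_k+\xi_{k+1})$. Its first optimal input is

$$Kz_0+\sum_{i\ge0}F_iv_i,\qquad F_i=-\Lambda^{-1}B^\top(A_K^\top)^i\bar PE .$$

Since this input equals $K_\Delta Ew=KEw$ for all $w$,

$$\sum_{i\ge0}F_i\,\Delta(A+E\Delta)^iE=0 . \tag{23}$$

The series is holomorphic near zero on the space of complex $\Delta$ with $\Delta\mathcal X=0$. Therefore (23) also holds for small complex $\Delta$ in this space.

By the Hautus test there is a complex row vector $\mathsf c\ne0$ with $\mathsf cA=\lambda_0\mathsf c$ and $\mathsf cB=0$. Stabilizability gives $|\lambda_0|<1$. The pair $(A,[B\ E])$ is controllable for every ARX plant [4, Lem. 1], so $\mathsf cE\neq0$. Insert $\Delta=v\mathsf c$ with small $v\in\mathbb C^{n_y}$ into (23). With $F(\zeta)=\sum_iF_i\zeta^i$, which is analytic on the unit disc, we obtain

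$$F(\lambda_0+\mathsf cEv)\,v=0 .$$

For small $\zeta\ne0$, the small vectors $v$ with $\mathsf cEv=\zeta$ span $\mathbb C^{n_y}$. Hence $F$ vanishes near $\lambda_0$, and all $F_i$ are zero.

Now put $x_i=A_K^iB$, $y_i=E^\top x_i$, and $p_i=\bar Px_i$. We have just shown that $E^\top p_i=0$. By (2) and (22),

$$p_i=EQy_i+A^\top p_{i+1}=EQy_i+A_0^\top p_{i+1}=\sum_{j\ge0}(A_0^\top)^jEQy_{i+j},$$

where the sum is finite because $A_0$ is nilpotent. Multiplying by $E^\top$ and using $E^\top A_0^jE=0$ for $j\ge1$ gives $Qy_i=0$. So $y_i=0$ and $p_i=0$ for all $i$.

Then $RKx_i=-B^\top p_{i+1}=0$, and thus $x_i=A^iB$. The matrices $y_i=E^\top A^iB$ are the Markov parameters of the plant. They all vanish, which contradicts the assumption of a nonzero transfer function. ∎
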